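\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{An exponential gap between determinant inequalities and information inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

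\begin{abstract}
Determinant inequalities for $n\times n$ positive definite matrices are often derived from linear information inequalities, and such proofs remain valid for block matrices. We determine how much is lost in this way. Our measure is the least power of the Hadamard ratio that bounds a given balanced product of principal minors and its reciprocal. In this measure, the vector Gaussian outer bound of Chan, Guo and Yeung is off by a worst-case factor of $2^{n/2}$, up to powers of $n$, and so is the entropic outer bound. Adding the best $M$ determinant inequalities to the vector Gaussian bound, for $2\le M\le 2^{2^n}$, reduces the factor only to $2^{n/2}/\sqrt{\log M}$, again up to powers of $n$. For matrices with $n$ diagonal blocks of size at most $d\le 2^{n/2}$, the factor is $2^{n/2\pm O(\sqrt n)}/d$.
\end{abstract}

\section{Introduction}

Write $\N=\{1,\ldots,n\}$, and let $K$ be a real positive definite matrix with rows and columns indexed by $\N$. For $\alpha\subseteq\N$, let $|K_\alpha|$ be the principal minor on $\alpha$, with $|K_\emptyset|=1$. The \emph{Hadamard ratio} of $\alpha$ is
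\[
H_\alpha=\frac{\prod_{i\in\alpha}|K_i|}{|K_\alpha|}.
\]
Two classical results take the following form in this notation.
\begin{enumerate}
\item Hadamard--Fischer inequalities:
\[
1\le H_\alpha\le H_\N .
\]
\item Szasz inequality, comparing the minors of orders $l$ and $n$:
\[
\prod_{|\alpha|=l}H_\alpha\le H_\N^{\binom{n-1}{l-1}} .
\]
\end{enumerate}
More generally, given real exponents $c_\alpha$, one may ask for the least $\lambda$ such that
\begin{align}\label{eq:main}
H_\N^{-\lambda}\le\prod_{|\alpha|\ge2}H_\alpha^{c_\alpha}\le H_\N^{\lambda}
\end{align}
for all $K$. As we explain in Section~\ref{sec:framework}, knowing this number for every $c$ amounts to knowing all inequalities of the form $\prod_\alpha|K_\alpha|^{b_\alpha}\ge1$.

A standard way to prove such inequalities is to read $\log|K_\alpha|$ as a Gaussian entropy~\cite{CT88}. Chan, Guo and Yeung~\cite{CGY} studied the cone generated by these entropy functions. They gave an inner bound using representable functions, an outer bound using all entropy functions, and a tighter outer bound using Gaussian vectors. The three bounds are exact for $n\le3$. For $n\ge4$, it is now known that the cone is not polyhedral~\cite{BB} and that the two outer bounds differ~\cite{Sun}. These results do not say how far the bounds are from the cone.

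We show that the outer bounds are exponentially far from it. For almost all choices of $c_\alpha=\pm1$, inequality \eqref{eq:main} holds with $\lambda=2n^{3/2}2^{n/2}$, while no argument that also applies to block matrices can give $\lambda<2^n/(100n^3)$. Up to powers of $n$, this is the largest gap that any $c$ can have (Theorem~\ref{thm:gap}). We then find how the gap closes when the block size grows (Theorem~\ref{thm:length}) and when further inequalities are added to the outer bound (Theorem~\ref{thm:list}). Throughout, $n\ge24$, logarithms are to base $2$, and $C,C_1,C_2$ are absolute constants.

\section{Hadamard exponent framework}\label{sec:framework}

Let $\cP=\{\alpha\subseteq\N:|\alpha|\ge2\}$, so that $2^{n-1}\le|\cP|\le2^n$. We give $\reals^\cP$ the standard inner product and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$. An element of $\{\pm1\}^\cP$ is called a \emph{sign vector}.

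\begin{definition}[Deficit]
Let $g$ be a real function on the subsets of $\N$ with $g(\emptyset)=0$. Its \emph{deficit} is
\[
t(\alpha)=\sum_{i\in\alpha}g(\{i\})-g(\alpha).
\]
It vanishes outside $\cP$ and is treated as a vector in $\reals^\cP$.
\end{definition}

If the rows and columns of $K$ are divided into $n$ blocks, then $K_\alpha$ denotes the principal submatrix formed by the blocks in $\alpha$, and $H_\alpha$ is defined as before. The deficit of $\log|K_\alpha|$ is $\log H_\alpha$.

\begin{definition}[Cones of deficits]
For a positive integer $d$, let $\cR_d$, $\cG_d$, $\cE$ and $\cS$ be the closed convex cones generated by the deficits of the following functions.
\begin{itemize}
\item $\cR_d$: the functions $\dim\sum_{i\in\alpha}V_i$, where $V_1,\ldots,V_n$ are subspaces of a real vector space, each of dimension at most $d$.
\item $\cG_d$: the functions $\log|K_\alpha|$, where $K$ is positive definite with blocks of size at most $d$. These are, up to a factor of $2$, the entropy functions of $n$ jointly Gaussian vectors of length at most $d$.
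\item $\cE$: the differential entropy functions of $n$ continuous scalar random variables.
\item $\cS$: the submodular functions.
\end{itemize}
We write $d=\infty$ when all finite dimensions or block sizes are allowed.
\end{definition}

Passing to deficits only removes the modular functions, which belong to all the cones that are compared in~\cite{CGY}. The cone studied there corresponds to $\cG_1$, its inner bound to $\cR_1$, and its two outer bounds to $\cG_\infty$ and $\cE$. We have
\begin{align}\label{eq:chain}
\cR_d\subseteq\cG_d\subseteq\cG_\infty\subseteq\cE\subseteq\cS .
\end{align}
The third inclusion follows from \cite[Theorem~6]{CGY}, which says that the entropy functions of continuous vectors and of continuous scalars have the same closure. The first is proved as in \cite[Theorem~4]{CGY}. Let $A$ consist of $n$ groups of $d$ rows, the $i$th group spanning $V_i$, and put $K=I+xAA^\top$. Then $\log|K_\alpha|/\log x$ tends to $\dim\sum_{i\in\alpha}V_i$ as $x\to\infty$.

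\begin{definition}[Hadamard exponent]
For a cone $\cC\subseteq\cS$ and $c\in\reals^\cP$, let $\Lambda(\cC;c)$ be the least $\lambda\ge0$ such that
\[
|\ip ct|\le\lambda\,t(\N)\quad\text{for all }t\in\cC .
\]
\end{definition}

Thus $\Lambda(\cG_1;c)$ is the best exponent in \eqref{eq:main}, and $\Lambda(\cC;c)$ is the best exponent that can be proved with an outer bound $\cC$. The deficit of a submodular function is nondecreasing, so $0\le t(\alpha)\le t(\N)$ on $\cS$. Hence
\begin{align}\label{eq:l1}
\Lambda(\cS;c)\le\|c\|_1 .
\end{align}

The exponents determine all determinant inequalities. Testing on diagonal matrices shows that a valid inequality $\prod_\alpha|K_\alpha|^{b_\alpha}\ge1$ is \emph{balanced}, that is, $\sum_{\alpha\ni i}b_\alpha=0$ for each $i$. It therefore says that $\ip at\ge0$ on $\cG_1$, where $a_\alpha=-b_\alpha$ for $\alpha\in\cP$. Let $c$ be obtained from $a$ by subtracting $\|a\|_1$ from the coordinate $a_\N$. By \eqref{eq:l1}, the inequality is valid if and only if $\Lambda(\cG_1;c)\le\|a\|_1$.

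All our constructions are perturbations of the point
\[
\tau(\alpha)=|\alpha|(|\alpha|-1).
\]
If $\tau$ and $\tau+v$ lie in $\cC$ and $v(\N)\le1$, then
\begin{align}\label{eq:perturb}
|\ip cv|\le\bigl(2\tau(\N)+1\bigr)\Lambda(\cC;c)\le2n^2\Lambda(\cC;c).
\end{align}
For $\beta\subseteq\N$ and $j\ge1$, put
\[
u_{\beta,j}(\alpha)=\max\{|\alpha\cap\beta|-j,\,0\}.
\]
This is the deficit of $\min\{|\alpha\cap\beta|,j\}$, which is represented by the vectors $(1,i,\ldots,i^{j-1})$ for $i\in\beta$ and by zero vectors for $i\notin\beta$. So $u_{\beta,j}\in\cR_1$. Moreover,
\begin{align}\label{eq:uniform}
\sum_{j\ge1}u_{\beta,j}(\alpha)=\binom{|\alpha\cap\beta|}2,
\qquad\text{and in particular}\qquad
\tau=2\sum_{j\ge1}u_{\N,j}\in\cR_1 .
\end{align}

\begin{lemma}[A ball in the inner bound]\label{lem:ball}
If $\ip at\ge0$ for all $t\in\cR_1$, then $\ip a\tau\ge\|a\|_2/2$. Equivalently, $\tau+v\in\cR_1$ whenever $\|v\|_2\le1/2$.
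\end{lemma}
\begin{IEEEproof}
Fix $\beta\subseteq\N$. By \eqref{eq:uniform}, $\tau-2\sum_ju_{\beta,j}$ is twice the sum of $u_{\pi,1}$ over the two-element sets $\pi\not\subseteq\beta$. Hence $\tau\pm2w_\beta\in\cR_1$, where
\[
w_\beta(\alpha)=\sum_{j\ge1}(-1)^{j+1}u_{\beta,j}(\alpha)
=\Bigl\lfloor\frac{|\alpha\cap\beta|}2\Bigr\rfloor
=\frac{(-1)^{|\alpha\cap\beta|}-1+2|\alpha\cap\beta|}4 .
\]
Extend $a$ to a function $\tilde a$ on all subsets of $\N$, choosing the new values so that $\sum_{\alpha\ni i}\tilde a_\alpha=0$ for every $i$ and $\sum_\alpha\tilde a_\alpha=0$. Since $w_\beta$ vanishes outside $\cP$,
\[
\ip a\tau\ge2|\ip a{w_\beta}|=\frac12\Bigl|\sum_{\alpha\subseteq\N}\tilde a_\alpha(-1)^{|\alpha\cap\beta|}\Bigr| .
\]
By Parseval's identity, the mean square of the last sum over all $\beta$ is $\sum_\alpha\tilde a_\alpha^2\ge\|a\|_2^2$. This proves the first assertion. The second is its dual form.
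\end{IEEEproof}

Taking $v=c/(2\|c\|_2)$ in \eqref{eq:perturb} gives the following bound.

\begin{cor}\label{cor:l2}
For every $c\in\reals^\cP$,
\[
\Lambda(\cR_1;c)\ge\frac{\|c\|_2}{4n^2}\ge\frac{\|c\|_1}{4n^2\,2^{n/2}} .
\]
\end{cor}

\begin{definition}[Gap]
For cones $\cR_1\subseteq\cC\subseteq\cC'\subseteq\cS$, the \emph{gap} between them is
\[
\rho(\cC',\cC)=\sup_{c\ne0}\frac{\Lambda(\cC';c)}{\Lambda(\cC;c)} .
\]
\end{definition}

\section{The gap of the outer bounds}\label{sec:gap}

\begin{thm}[Exponential gap]\label{thm:gap}
We have
\begin{align}\label{eq:gap}
\frac{2^{n/2}}{200\,n^{9/2}}\le\rho(\cG_\infty,\cG_1)\le\rho(\cE,\cG_1)\le\rho(\cS,\cR_1)\le4n^2\,2^{n/2}.
\end{align}
Moreover, all but a fraction at most $2^{-n^3}$ of the sign vectors $c$ satisfy
\begin{align}\label{eq:typical}
\frac{2^{n/2}}{6n^2}\le\Lambda(\cR_1;c)\le\Lambda(\cG_1;c)\le2n^{3/2}2^{n/2},
\end{align}
whereas every sign vector $c$ satisfies
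\begin{align}\label{eq:every}
\Lambda(\cG_\infty;c)\ge\Lambda(\cR_\infty;c)\ge\frac{2^n}{100\,n^3}.
\end{align}
\end{thm}

The proof has two parts. A matrix with small blocks has too few parameters for its minors to correlate with random signs. Subspaces of large dimension, on the other hand, can follow any pattern of signs. We prove the supporting results with explicit dimensions, since these are needed in Section~\ref{sec:length}.

For the first part we use Warren's theorem~\cite{Warren}: if $N\ge p$, then $N$ real polynomials of degree at most $\Delta$ in $p$ variables have at most $(4e\Delta N/p)^p$ sign patterns without zeros. This way of counting is standard in learning theory~\cite{GJ}.

\begin{lemma}[Level sets]\label{lem:count}
Let $m\ge22$ and $m^2d^2\le2^m$. As $K$ ranges over the real symmetric matrices with $m$ blocks of size $d$, and $\theta$ ranges over $\reals$, there are at most $2^{m^3d^2}$ different families
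\[
\cA(K,\theta)=\{\alpha\subseteq\{1,\ldots,m\}:|K_\alpha|<\theta\}.
\]
\end{lemma}
\begin{IEEEproof}
The $2^m$ polynomials $|K_\alpha|-\theta$ have degree at most $md$ in $p=\binom{md+1}2+1$ variables, and $m^2d^2/2\le p\le m^2d^2$. A slight decrease of $\theta$ makes all of them nonzero without changing the family. So the number of families is at most
\[
\Bigl(\frac{4e\,md\,2^m}{p}\Bigr)^p\le\Bigl(\frac{8e\,2^m}{md}\Bigr)^p\le2^{mp}\le2^{m^3d^2}.
\]
\end{IEEEproof}

\begin{proposition}[Random inequalities]\label{prop:random}
All but a fraction at most $2^{-n^3}$ of the sign vectors $c$ satisfy
\[
\Lambda(\cG_d;c)\le2n^{3/2}d\,2^{n/2}\quad\text{for all }d\ge1 .
\]
\end{proposition}
\begin{IEEEproof}
If $n^2d^2>2^n$, the bound follows from \eqref{eq:l1}. Assume that $n^2d^2\le2^n$, and let $K$ have blocks of size at most $d$. Its deficit $t$ is unchanged if we pad the blocks to size $d$ by a direct sum with an identity matrix, and then rescale them so that $|K_i|=1$. Now $t(\alpha)=-\log|K_\alpha|$, and
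\begin{align}\label{eq:layer}
\ip ct=\int_0^{t(\N)}\sum_{\alpha\in\cA(K,2^{-x})}c_\alpha\;dx .
\end{align}
The families in this integral are contained in $\cP$. Hence $\Lambda(\cG_d;c)$ is at most the maximum of $|\sum_{\alpha\in\cA\cap\cP}c_\alpha|$ over the families $\cA$ of Lemma~\ref{lem:count} with $m=n$.

For fixed $\cA$ and uniformly random $c$, Hoeffding's inequality shows that this quantity exceeds $2n^{3/2}d\,2^{n/2}$ with probability at most $2\exp(-2n^3d^2)$. The total probability over all $\cA$ and $d$ is at most
\[
\sum_{d\ge1}2(2/e^2)^{n^3d^2}\le2^{-n^3}.
\]
\end{IEEEproof}

We turn to the second part. A matrix function of $\alpha$ is called \emph{affine} if it has the form $W(\alpha)=W_0+\sum_{i\in\alpha}W_i$.

\begin{lemma}[Representing a nullity]\label{lem:kernel}
Let $W$ be an affine $w\times w$ real matrix function, and let $\nu(\alpha)=\dim\ker W(\alpha)$ for $\alpha\in\cP$. Then $\tau+\nu/w\in\cR_{2w}$.
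\end{lemma}
\begin{IEEEproof}
Fix $2\le k\le n$. Consider the pairs of polynomials
\[
p(z)=\sum_{j=0}^kp_jz^j,\qquad q(z)=\sum_{j=0}^{k-1}q_jz^j
\]
with coefficients in $\reals^w$ that satisfy $q_{k-1}=W_0p_k$. They form a space of dimension $2kw$. On this space define the linear maps
\[
T_i(p,q)=\bigl(p(i),\;q(i)+W_i\,p'(i)\bigr)\in\reals^{2w},\qquad i\in\N,
\]
and let $g_k(\alpha)$ be the rank of $T_\alpha=(T_i,i\in\alpha)$. The row spaces of the $T_i$ represent $g_k$ and have dimension at most $2w$.

If $|\alpha|<k$, then $T_\alpha$ is onto. Indeed, any prescribed values are obtained by interpolating first $p$ and then $q$ with degree at most $k-2$.

If $|\alpha|>k$, then $T_\alpha$ is injective, because $T_\alpha(p,q)=0$ forces $p=0$ and then $q=0$.

Suppose that $|\alpha|=k$, and let $\pi(z)=\prod_{i\in\alpha}(z-i)$. The equation $T_\alpha(p,q)=0$ says that $p(z)=\pi(z)p_k$ and that $q(i)=-\pi'(i)W_ip_k$ for $i\in\alpha$. These values determine $q$, and Lagrange's formula gives
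\[
q_{k-1}=\sum_{i\in\alpha}\frac{q(i)}{\pi'(i)}=-\sum_{i\in\alpha}W_ip_k .
\]
The condition $q_{k-1}=W_0p_k$ becomes $W(\alpha)p_k=0$. So the kernel of $T_\alpha$ has dimension $\nu(\alpha)$.

We have shown that $g_k(\alpha)=2w\min\{|\alpha|,k\}-\nu(\alpha)1_{\{|\alpha|=k\}}$. Its deficit is $2w\,u_{\N,k}+\nu1_{\{|\alpha|=k\}}$. Summing over $k$ and adding $2w\,u_{\N,1}$, we get $w\tau+\nu\in\cR_{2w}$ by \eqref{eq:uniform}.
\end{IEEEproof}

\begin{lemma}[Representing a product]\label{lem:product}
Let $f$ be a $\pm1$-valued function on the subsets of $\N$. Suppose that
\[
f(\alpha)I_{s_0}=A_1(\alpha)\cdots A_J(\alpha),
\]
where each $A_j$ is affine and has at most $s$ rows and at most $s$ columns. Then
\[
\tau+\varepsilon f\in\cR_{2Js}\quad\text{for }0\le\varepsilon\le\frac{s_0}{4Js}.
\]
\end{lemma}
\begin{IEEEproof}
Consider the equations $y_{j-1}=A_j(\alpha)y_j$, $1\le j\le J$, in the unknown vectors $y_1,\ldots,y_J$, where $y_0$ stands for $y_J$. Their coefficient matrix is affine and square, of some order $w$ with $s_0\le w\le Js$. The solutions correspond to the vectors $y_J\in\reals^{s_0}$ with $f(\alpha)y_J=y_J$. So the nullity is $s_0(1+f)/2$, and Lemma~\ref{lem:kernel} gives
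\[
\tau+\frac{s_0}{2w}(\mathbf 1+f)\in\cR_{2w},
\]
where $\mathbf 1$ is the all-one vector of $\reals^\cP$. Since $\mathbf 1=u_{\N,1}-u_{\N,2}$, equation \eqref{eq:uniform} shows that $\tau-\frac{s_0}{2w}\mathbf 1\in\cR_1$. The average of these two points is $\tau+\frac{s_0}{4w}f$. The lemma follows because $\cR_{2Js}$ is convex and contains this average and $\tau$.
\end{IEEEproof}

To use Lemma~\ref{lem:product}, we need a short product in which $s_0$ is not much smaller than $s$. The next lemma provides one. It stores a polynomial in $2m$ variables in an operator that acts on polynomials in only $m$ variables. This halving is what will make the dimensions in Section~\ref{sec:length} nearly optimal.

\begin{lemma}[Commutator construction]\label{lem:weyl}
Let $m,D,L$ be positive integers, and let $P(x,y)$ be a real homogeneous polynomial of degree $D$ in $(x,y)\in\reals^m\times\reals^m$. Put
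\[
s_0=\binom{L+m}m,\qquad s=2\binom{L+2D+m}m .
\]
Then $P(x,y)I_{s_0}$ is a product of $D+1$ matrices whose entries are affine in $(x,y)$, each with at most $s$ rows and at most $s$ columns. Also,
\begin{align}\label{eq:ratio}
s/s_0\le2(1+2D/L)^m .
\end{align}
\end{lemma}
\begin{IEEEproof}
We work with operators on $\reals[z_1,\ldots,z_m]$. For a polynomial $F$ in $2m$ variables, let $\Op(F)$ be obtained by replacing the first $m$ variables by the multiplications $z_j$ and the last $m$ by the derivatives $\partial_j$, with the multiplications written on the left in every monomial. For fixed $(x,y)$, let
\[
X=\sum_{j=1}^m(x_j\partial_j-y_jz_j).
\]
Then $[X,z_j]=x_j$ and $[X,\partial_j]=y_j$ are scalars. By the Leibniz rule, $[X,\Op(F)]=\Op(\nabla F)$, where $\nabla$ is the derivative in the direction $(x,y)$. As $P$ is homogeneous, $\nabla^DP$ is the constant $D!\,P(x,y)$. Expanding the $D$-fold commutator gives
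\begin{align}\label{eq:comm}
\sum_{j=0}^D\kappa_j\,X^{D-j}\Op(P)X^j=P(x,y)\,I,\qquad\kappa_j=\frac{(-1)^j}{j!\,(D-j)!}.
\end{align}

Let $\bar X$ and $\bar P$ be the matrices of $X$ and $\Op(P)$ in the basis of monomials of degree at most $L+2D$, with all output terms of higher degree discarded. They have order $s/2$. The operator $X$ raises degrees by at most $1$, and $\Op(P)$ raises them by at most $D$. So nothing is discarded when a term of \eqref{eq:comm} is applied to a polynomial of degree at most $L$. Define
\[
B_j=\begin{pmatrix}\bar X&\kappa_j\bar P\\0&\bar X\end{pmatrix},\qquad0\le j\le D .
\]
These matrices are affine in $(x,y)$, and the upper right block of $B_D\cdots B_0$ is $\sum_j\kappa_j\bar X^{D-j}\bar P\bar X^j$. In $B_D$, keep only the rows of the upper half that are indexed by monomials of degree at most $L$. In $B_0$, keep only the corresponding columns of the right half. By \eqref{eq:comm}, the product is now $P(x,y)I_{s_0}$.

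Finally, $s/s_0=2\prod_{j=1}^m\frac{L+2D+j}{L+j}$, which gives \eqref{eq:ratio}.
\end{IEEEproof}

\begin{proposition}[A cube in the outer bound]\label{prop:cube}
For every sign vector $f$ and every $0\le\varepsilon\le1/(25n)$, we have $\tau+\varepsilon f\in\cR_\infty$. Consequently, for every $c\in\reals^\cP$,
\begin{align}\label{eq:cube}
\Lambda(\cR_\infty;c)\ge\frac{\|c\|_1}{50\,n^3}.
\end{align}
\end{proposition}
\begin{IEEEproof}
Put $f=1$ outside $\cP$, and write $f$ as a multilinear polynomial in the $n$ indicators of $\alpha$. Make it homogeneous of degree $D=n$ with one more variable, which will be set to $1$. Apply Lemma~\ref{lem:weyl} with $m=n$ and $L=2n^2$, leaving the other variables unused. We get a product with $J=n+1$ and $s/s_0\le2e<6$. Since $24(n+1)\le25n$, Lemma~\ref{lem:product} proves the first assertion. For the second, choose $f$ with $\ip cf=\|c\|_1$ and take $v=f/(25n)$ in \eqref{eq:perturb}.
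\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
A sign vector has $\|c\|_1=\|c\|_2^2\ge2^{n-1}$. So \eqref{eq:typical} follows from Corollary~\ref{cor:l2} and Proposition~\ref{prop:random}, and \eqref{eq:every} follows from \eqref{eq:cube}. Dividing \eqref{eq:every} by the upper bound in \eqref{eq:typical} gives the first inequality of \eqref{eq:gap}. The next two follow from \eqref{eq:chain}, and the last one from \eqref{eq:l1} and Corollary~\ref{cor:l2}.
\end{IEEEproof}

\begin{remark}
In our notation, \cite[Remark~1]{CGY} asks whether $\cR_\infty\subseteq\cG_1$. By \eqref{eq:typical} and \eqref{eq:every}, this inclusion fails by an exponential factor for large $n$. By contrast, \eqref{eq:l1} and \eqref{eq:cube} give $\rho(\cS,\cG_\infty)\le50n^3$. Thus all non-Shannon inequalities together, including those that hold only for Gaussian vectors, improve a Hadamard exponent by at most a polynomial factor.
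\end{remark}

The inequalities in Theorem~\ref{thm:gap} are random. We also have an explicit family, with a smaller gap. Let $m$ be the largest integer with $4m^3+3m\le n$, and put $l=2m^3+m$. Read the first $m$ bits of the indicator vector of $\alpha$ as an integer $0\le x<2^m$. Using a fixed basis, read the next two groups of $l$ bits as elements $y,z$ of the field $\mathbb F_{2^l}$. Define
\begin{align}\label{eq:explicit}
c_\alpha=c(x,y,z)=(-1)^{\operatorname{Tr}(zy^x)},
\end{align}
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$ and $y^0=1$. This is the powering construction of small-bias signs~\cite{AGHP}. We combine it with Nechiporuk's method of counting restrictions~\cite{Nech}.

\begin{proposition}[An explicit inequality]\label{prop:explicit}
If $m\ge22$, then the sign vector \eqref{eq:explicit} satisfies $\Lambda(\cG_1;c)\le3m\,2^{n-m/4}$. Hence, as $n\to\infty$,
\[
\Lambda(\cG_\infty;c)/\Lambda(\cG_1;c)\ge2^{\Omega(n^{1/3})}.
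\]
\end{proposition}
\begin{IEEEproof}
Let $K$ be an $n\times n$ positive definite matrix, and fix $\beta\subseteq\{m+1,\ldots,n\}$. For $\gamma\subseteq\{1,\ldots,m\}$ we have $|K_{\gamma\cup\beta}|=|K_\beta||K'_\gamma|$, where $K'$ is an $m\times m$ Schur complement. So $\{\gamma:\gamma\cup\beta\in\cA(K,\theta)\}$ is one of the at most $2^{m^3}$ families $\cB$ counted by Lemma~\ref{lem:count} with $d=1$. Identify $\gamma$ with the integer $x$. By \eqref{eq:layer},
\[
\Lambda(\cG_1;c)\le2^{n-m}\,\E\max_{\cB}|Z_\cB|,\qquad Z_\cB=\sum_{x\in\cB}c(x,y,z),
\]
where $y$ and $z$ are independent and uniform.

Put $p=2m^2$ and expand $\E Z_\cB^{2p}$ as a sum over tuples $(x_1,\ldots,x_{2p})$. Averaging over $z$ shows that a tuple contributes $\Pr\{\sum_jy^{x_j}=0\}$. There are at most $(2p)^p2^{mp}$ tuples in which every value occurs an even number of times. For any other tuple, $\sum_jy^{x_j}$ is a nonzero polynomial of degree less than $2^m$, so the contribution is at most $2^{m-l}=2^{-mp}$. There are at most $2^{2mp}$ tuples in all, and hence $\E Z_\cB^{2p}\le2(2p)^p2^{mp}$. It follows that
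\[
\E\max_\cB|Z_\cB|\le\bigl(2^{m^3+1}(2p)^p2^{mp}\bigr)^{1/(2p)}\le3m\,2^{3m/4}.
\]
This proves the first assertion, and \eqref{eq:every} gives the second.
\end{IEEEproof}

\section{Vectors of bounded length}\label{sec:length}

The outer bound $\cG_\infty$ is the limit of the cones $\cG_d$. By Proposition~\ref{prop:random}, the exponent of a random sign vector on $\cG_d$ is at most $d\,2^{n/2}$ times a power of $n$. We now show that the linear dependence on $d$ is correct, up to a factor $2^{O(\sqrt n)}$, until the trivial bound $2^n$ is reached.

\begin{thm}[Dependence on the length]\label{thm:length}
For every integer $1\le d\le2^{n/2}$,
\begin{align}\label{eq:lengthgap}
\frac1{200\,n^{9/2}}\cdot\frac{2^{n/2}}d\le\rho(\cG_\infty,\cG_d)\le\rho(\cS,\cR_d)\le2^{C\sqrt n}\cdot\frac{2^{n/2}}d .
\end{align}
Moreover, all but a fraction at most $2^{-n^3}$ of the sign vectors $c$ satisfy, for all such $d$,
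\begin{align}\label{eq:lengthtypical}
2^{-C\sqrt n}\,d\,2^{n/2}\le\Lambda(\cR_d;c)\le\Lambda(\cG_d;c)\le2n^{3/2}\,d\,2^{n/2}.
\end{align}
\end{thm}

In particular, Gaussian vectors of length $2^{n/2+o(n)}$ are necessary and sufficient to bring the gap $\rho(\cG_\infty,\cG_d)$ down to $2^{o(n)}$. The theorem rests on the following extension of Corollary~\ref{cor:l2}. In its proof, subspaces of dimension $d$ encode an arbitrary function of about $2\log d$ of the indicators, and random signs take care of the others.

\begin{proposition}\label{prop:length}
For every $c\in\reals^\cP$ and every integer $1\le d\le2^{n/2}$,
\[
\Lambda(\cR_d;c)\ge2^{-C_2\sqrt n}\,\frac d{2^{n/2}}\,\|c\|_1 .
\]
\end{proposition}
\begin{IEEEproof}
Put $r=2\lceil\sqrt n/2\rceil$, $b=\lceil n/r\rceil$ and $Q=2^b$. Then $r$ and $b$ are $O(\sqrt n)$, and $2^n\le Q^r\le2^{n+r}$. Divide $\N$ into $r$ groups, possibly empty, of at most $b$ elements. Let $a_j(\alpha)$ be the integer whose binary digits are the indicators of $\alpha$ in the $j$th group. Each $a_j$ is affine, and $\alpha\mapsto(a_1,\ldots,a_r)$ is injective. We may therefore regard $c$ as a function on $\{0,\ldots,Q-1\}^r$ that vanishes outside the image of $\cP$.

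Fix an integer $0\le k\le r/2$. Write $a'=(a_1,\ldots,a_{2k})$ and $a''=(a_{2k+1},\ldots,a_r)$.

\emph{Step 1: choosing the signs.} For $j>2k$ and $0\le a<Q$, let $\xi_j(a)$ be independent uniform signs, and put
\[
Y(a')=\sum_{a''}c(a',a'')\prod_{j>2k}\xi_j(a_j).
\]
Bonami's inequality \cite[Ch.~9]{OD} states that $\E Y^4\le9^r(\E Y^2)^2$ for every multilinear polynomial $Y$ of degree at most $r$ in independent uniform signs. Together with H\"older's inequality $\E Y^2\le(\E|Y|)^{2/3}(\E Y^4)^{1/3}$, it gives
\[
\E|Y(a')|\ge3^{-r}\Bigl(\sum_{a''}c(a',a'')^2\Bigr)^{1/2}\ge3^{-r}Q^{k-r/2}\sum_{a''}|c(a',a'')| .
\]
Fix signs $\xi_j(a)$ for which $\sum_{a'}|Y(a')|$ is at least its mean. Choose $F(a')\in\{\pm1\}$ with $F(a')Y(a')=|Y(a')|$, and let
\[
f=F(a')\prod_{j>2k}\xi_j(a_j).
\]
Then
\begin{align}\label{eq:corr}
\ip cf=\sum_{a'}|Y(a')|\ge3^{-r}Q^{k-r/2}\|c\|_1 .
\end{align}

\emph{Step 2: representing $f$.} Interpolate $F$ by a polynomial of degree less than $Q$ in each of its $2k$ variables. Put $m=k+1$ and $D=2mQ$. With one more variable, which will be set to $1$, the polynomial becomes homogeneous of degree $D$ in at most $2m$ variables. Lemma~\ref{lem:weyl} with $L=2D$ writes $F(a')I_{s_0}$ as a product of $D+1$ affine matrices with at most $s$ rows and columns, where
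\[
s=2\binom{8mQ+m}m\le2(25Q)^{k+1},\qquad2\le s/s_0\le2^{k+2}.
\]

Next, interpolate $\xi_j(a)=\sum_{i<Q}\eta_ia^i$. By Horner's rule, $\xi_j(a_j)$ is the upper right entry of
\[
\begin{pmatrix}a_j&\eta_0\\0&1\end{pmatrix}
\begin{pmatrix}a_j&\eta_1\\0&1\end{pmatrix}\cdots
\begin{pmatrix}a_j&\eta_{Q-1}\\0&1\end{pmatrix}.
\]
Keep only the first row of the first factor and the second column of the last, and take Kronecker products with $I_{s_0}$. This writes $\xi_j(a_j)I_{s_0}$ as a product of $Q$ affine matrices with at most $2s_0\le s$ rows and columns.

Altogether, $fI_{s_0}$ is a product of $J=D+1+(r-2k)Q=(r+2)Q+1$ affine matrices with at most $s$ rows and columns. For a suitable $C_1$,
\[
2Js\le2^{C_1\sqrt n}Q^k,\qquad\frac{s_0}{4Js}\ge2^{-C_1\sqrt n}.
\]
Lemma~\ref{lem:product}, \eqref{eq:perturb} and \eqref{eq:corr} now show that
\begin{align}\label{eq:withk}
\Lambda(\cR_d;c)\ge2^{-O(\sqrt n)}\frac{Q^k}{2^{n/2}}\|c\|_1
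\qquad\text{whenever }d\ge2^{C_1\sqrt n}Q^k .
\end{align}

\emph{Step 3: choosing $k$.} If $d<2^{C_1\sqrt n}$, the proposition follows from Corollary~\ref{cor:l2}. Otherwise, take the largest $k\le r/2$ allowed in \eqref{eq:withk}. Either $d<2^{C_1\sqrt n}Q^{k+1}$, or $k=r/2$ and $Q^k\ge2^{n/2}\ge d$. In both cases $Q^k\ge2^{-O(\sqrt n)}d$, as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:length}]
Propositions~\ref{prop:random} and~\ref{prop:length} give \eqref{eq:lengthtypical}. In \eqref{eq:lengthgap}, the first inequality follows from Proposition~\ref{prop:random} and \eqref{eq:every}, the second from \eqref{eq:chain}, and the third from Proposition~\ref{prop:length} and \eqref{eq:l1}.
\end{IEEEproof}

\section{Improving the outer bound}\label{sec:list}

To reduce the gap in Theorem~\ref{thm:gap}, one has to use inequalities that hold for scalar entries and fail for blocks. We now determine what a given number of them can achieve.

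\begin{definition}[Refinement]
An \emph{$M$-refinement} of $\cG_\infty$ is a cone of the form
\[
\cO=\{t\in\cG_\infty:\ip{a_j}t\ge0\text{ for }j=1,\ldots,M'\},\qquad0\le M'\le M,
\]
where each inequality $\ip{a_j}t\ge0$ is valid on $\cG_1$.
\end{definition}

Thus a refinement uses all the inequalities for Gaussian vectors, together with at most $M$ arbitrary determinant inequalities for $n\times n$ matrices.

\begin{thm}[Best refinement]\label{thm:list}
Let $2\le M\le2^{2^n}$. Every $M$-refinement $\cO$ satisfies
\begin{align}\label{eq:listlower}
\rho(\cO,\cG_1)\ge\frac1{200\,n^{9/2}}\cdot\frac{2^{n/2}}{\sqrt{\log M}},
\end{align}
and some $M$-refinement $\cO$ satisfies
\begin{align}\label{eq:listupper}
\rho(\cO,\cG_1)\le7n^{5/2}\cdot\frac{2^{n/2}}{\sqrt{\log M}}.
\end{align}
\end{thm}

In particular, for any fixed $0<\delta<1/2$, reducing the gap to $2^{(1/2-\delta)n}$ takes doubly exponentially many inequalities.

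The upper bound \eqref{eq:listupper} reflects a general fact about convex bodies, and we prove it by Barvinok's tensor power argument~\cite{Barvinok}. We use the following form of John's theorem~\cite{John}. If a compact set $U$ spans a real space of dimension $p$, then there are at most $p(p+1)/2$ points $x_j\in U$ such that
\[
\max_{x\in U}|\psi(x)|\le\sqrt p\,\max_j|\psi(x_j)|
\]
for every linear functional $\psi$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:list}]
Let $\cO$ be an $M$-refinement, where we may assume that all $a_j\ne0$. Put $\varepsilon=1/(25n\sqrt{\log M})$, and let $f$ be a uniformly random sign vector. By Proposition~\ref{prop:cube}, $\tau+\varepsilon f\in\cG_\infty$. By Lemma~\ref{lem:ball}, $\ip{a_j}\tau\ge\|a_j\|_2/2$. Hoeffding's inequality therefore gives
\[
\Pr\{\ip{a_j}{\tau+\varepsilon f}<0\}\le\exp\Bigl(-\frac1{8\varepsilon^2}\Bigr)\le\frac1{4M}.
\]
So $\tau+\varepsilon f\in\cO$ with probability at least $3/4$. By Proposition~\ref{prop:random}, we can choose such an $f$ with $\Lambda(\cG_1;f)\le2n^{3/2}2^{n/2}$. Since $\tau\in\cO$, inequality \eqref{eq:perturb} with $c=f$ and $v=\varepsilon f$ yields
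\[
\Lambda(\cO;f)\ge\frac{\varepsilon|\cP|}{2n^2}\ge\frac{\varepsilon\,2^n}{4n^2}.
\]
This proves \eqref{eq:listlower}.

If $\log M<3n$, then $\cO=\cG_\infty$ satisfies \eqref{eq:listupper} by Theorem~\ref{thm:gap}. Otherwise, let $k=\lfloor\log M/(3n)\rfloor$, so that $1\le k\le2^n$ and $k\ge\log M/(6n)$. The set $B=\{c:\Lambda(\cG_1;c)\le1\}$ is the unit ball of a norm, by Corollary~\ref{cor:l2}. The tensors $c^{\otimes k}$ with $c\in B$ form a compact set that spans a space of dimension
\[
p=\binom{|\cP|+k-1}k\le\min\bigl\{2^{nk},\,(2e\,2^n/k)^k\bigr\}.
\]
Apply John's theorem to this set and to the functionals given by $t^{\otimes k}$. We obtain at most $p(p+1)/2$ vectors $c_j\in B$ such that
\[
\max_{c\in B}|\ip ct|\le p^{1/(2k)}\max_j|\ip{c_j}t|\quad\text{for all }t\in\reals^\cP.
\]
The inequalities $t(\N)\pm\ip{c_j}t\ge0$ are valid on $\cG_1$, and there are at most $p(p+1)\le2^{3nk}\le M$ of them. The refinement $\cO$ that they define has
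\[
\rho(\cO,\cG_1)\le p^{1/(2k)}\le\sqrt{\frac{12e\,n\,2^n}{\log M}},
\]
which implies \eqref{eq:listupper}.
\end{IEEEproof}

We close by comparing these results with earlier work. Boege and Bouthat~\cite{BB} proved that $\cG_1$ is not polyhedral for $n\ge4$, so that no finite list of determinant inequalities is complete. Their infinite family consists of information inequalities, and hence holds on $\cG_\infty$. Theorem~\ref{thm:list} grants all such inequalities and bounds the number of further ones needed for an approximate description. Sun~\cite{Sun} proved that $\cG_\infty\ne\cE$ for $n\ge4$; see~\cite{SH} for the case $n=3$. Theorem~\ref{thm:gap} concerns the other inclusion, $\cG_1\subseteq\cG_\infty$, and shows that it accounts for the whole gap between $\cG_1$ and $\cS$ up to powers of $n$.

\begin{remark}
The fact that large dimension makes arbitrary functions cheap to encode is known as amortisation. Applebaum and Arkis~\cite{AA} and Applebaum et al.~\cite{ABFNP} used it to construct secret sharing schemes over finite fields for uniform access structures, with small information ratio and doubly exponentially long secrets. They contrasted these schemes with lower bounds for scalar linear schemes. That contrast is the closest precedent for Theorem~\ref{thm:gap}, and Proposition~\ref{prop:cube} is a real analogue of their constructions. For branching programs, amortisation was established by Potechin~\cite{Potechin} and made much more economical by Cook and Mertz~\cite{CM}. Lemma~\ref{lem:weyl} adapts the idea in~\cite{CM} of recovering the value of a low-degree polynomial from its shifts. Here the shifts are replaced by commutators, and the use of both multiplications and derivatives lets the dimension match the counting bound. The use of derivatives at the interpolation points in Lemma~\ref{lem:kernel} has a precedent in private information retrieval~\cite{WY}.
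\end{remark}

\section{Conclusion}

We measured the bounds of Chan, Guo and Yeung by the power of the Hadamard ratio that they can certify. Up to powers of $n$, both outer bounds lose a factor $2^{n/2}$. This happens for almost all sign vectors, and for those vectors the inner bound loses only a polynomial factor. The worst-case loss of the vector Gaussian bound falls like $1/d$ with the block size $d\le2^{n/2}$, up to a factor $2^{O(\sqrt n)}$. It falls like $1/\sqrt{\log M}$ with the number $M\le2^{2^n}$ of optimally chosen extra inequalities, up to powers of $n$.

These estimates are asymptotic and give no information for small $n$. We have not determined the worst-case gap $\rho(\cG_1,\cR_1)$ of the inner bound. It also remains open to find explicit inequalities whose gap is $2^{\Omega(n)}$, in place of the $2^{\Omega(n^{1/3})}$ of Proposition~\ref{prop:explicit}.

\end{document}
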